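# Approximability of location problems with mutual communication on networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the p-center problem with mutual communication on an arbitrary network, with the objects located either anywhere along the edges or only at vertices. We show that it can be approximated within a factor $O(\sqrt p)$ in polynomial time, and within any factor $\rho\ge1$ in time $|I|^{O(1+p/\rho^2)}$, where $|I|$ is the input size. The order $\sqrt p$ is best possible unless FPT = W[1]. Under the exponential time hypothesis, the exponent $p/\rho^2$ is best possible up to a logarithmic factor.

We also consider minimizing the $\ell_q$-norm of the weighted distances, for fixed $q$ and objects along the edges. A randomized polynomial-time algorithm has a polylogarithmic ratio for $1\le q\le2$ and ratio $O(p^{1/2-1/q}\log p)$ for $q>2$. In the latter case it is NP-hard to achieve the ratio $p^{1/2-1/q-\varepsilon}$.

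KEY WORDS & PHRASES: *location problems, mutual communication, approximation algorithms, Lipschitz extension, graph retraction.*

## 1. INTRODUCTION

Many location problems are easy on trees and NP-hard on general networks. KOLEN [12] established NP-hardness for the p-center and p-median problems with mutual communication, and pointed to enumeration and approximation as the remaining options. This leaves two questions:

- (a) how accurate can a fast algorithm be on a general network?
- (b) how much enumeration does a prescribed accuracy require?

For the median problem, question (a) has been studied extensively under the name 0-extension. We answer both questions for the center problem.

Section 2 recalls the concepts that we need. In Section 3 we formulate the problems and discuss earlier work.

Section 4 contains the algorithms. The main result is an extension theorem for Lipschitz maps (Theorem 1). It gives a polynomial-time $O(\sqrt p)$-approximation for the p-center problem with mutual communication on every network. It also shows that ratio $\rho$ can be reached by enumerating the locations of only $O(p/\rho^2)$ objects (Theorem 2). We then treat the $\ell_q$-objectives, which connect the median problem to the center problem, for objects located along the edges (Theorem 3).

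Section 5 gives the corresponding lower bounds under standard complexity assumptions (Theorems 4 and 5). Together with Theorem 3, they place the transition from polylogarithmic to polynomial ratios at $q=2$.

## 2. CONCEPTS OF APPROXIMATION AND EXTENSION

We write $|I|$ for the size of an instance. An algorithm for a minimization problem has *ratio* $\rho$ if it returns a solution of value at most $\rho$ times the optimum. A randomized algorithm must do so with probability at least $1/4$, which can be increased by repetition.

Besides P ≠ NP we use two assumptions, for which we refer to CYGAN et al. [5].

- FPT ≠ W[1]: the existence of a clique of size $k$ cannot be decided in time $\varphi(k)|I|^{O(1)}$ for any computable $\varphi$.
- The *exponential time hypothesis* (ETH): for some $c>0$, 3-SATISFIABILITY with $N$ variables cannot be decided in time $O(2^{cN})$.

Our lower bounds are stated for deterministic algorithms. They hold for randomized algorithms under the randomized forms of the assumptions.

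Let $(X,\delta)$ and $(Y,d)$ be metric spaces. The *Lipschitz constant* $\operatorname{Lip}(F)$ of a map $F:X\to Y$ is the least $B\ge0$ such that $d(F(u),F(v))\le B\delta(u,v)$ for all $u,v$. The space $Y$ is *geodesic* if any two points are joined by a curve whose length equals their distance. The points of a connected network, including those along the edges, form a geodesic space.

## 3. FORMULATION OF THE LOCATION PROBLEMS

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices (clients) and positive rational edge lengths. Let $d$ be the shortest path distance between points on $G$. There are $p$ objects, with nonnegative rational weights $\alpha(v,j)$ between client $v$ and object $j$, and $\beta(j,k)$ between objects $j<k$. If the objects are located at $x=(x_1,\dots,x_p)$, the *weighted distances* are the numbers

$$\alpha(v,j)\,d(v,x_j)\quad\text{and}\quad \beta(j,k)\,d(x_j,x_k).$$

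The *$\ell_q$-problem* $(1\le q\le\infty)$ is to minimize their $\ell_q$-norm $K_q(x)$. For $q=\infty$ this is the *p-center problem with mutual communication*, and for $q=1$ the *p-median problem with mutual communication*. In the *absolute* version the $x_j$ are arbitrary points on $G$. In the *vertex* version they must be vertices. Objects may coincide.

The center problem is an extension problem. Form an auxiliary graph on the clients and objects, in which each positive weight gives an edge whose length is the reciprocal of that weight. Its components can be treated separately, and a component without clients can be placed at a single vertex. Let $X$ be a component containing clients, and let $\delta$ be its shortest path metric. A solution is a map $F$ from $X$ to $G$ which fixes the clients. By the triangle inequality its value is $\operatorname{Lip}(F)$. The optimum is therefore at least the *separation bound*

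$$\lambda=\max\, d(v,v')/\delta(v,v'),$$

where $v,v'$ range over distinct clients in a common component, and $\lambda=0$ if there are none.

FRANCIS, LOWE and RATLIFF [7] showed that the absolute optimum equals $\lambda$ on a tree. BASSO [1] proved that a Lipschitz map into an arbitrary metric space extends to $p$ further points with a loss of at most $p+1$. Hence the optimum is at most $(p+1)\lambda$, and we know of no better guarantee in terms of $p$ for general networks. For the vertex version this comparison with $\lambda$ is sharp: take a single edge and a chain of $p$ objects between its ends. We shall therefore need another lower bound.

HANEY et al. [9] studied the retraction of a graph onto a host subgraph with minimum stretch. This is the vertex version with unit lengths and weights 0 and 1. For an $N$-vertex graph and a host that is a cycle they obtained ratio $O(\sqrt N)$. They showed that a square grid, retracted onto its boundary, has optimum $\Omega(\sqrt p)\,\lambda$. They also proved hardness of approximation below the factor 2 for cycles, and within $\log^{1/4-\varepsilon}N$ for a general weighted variant. Theorem 2 extends their square root ratio to all connected hosts and all weights.

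The median problem is the 0-extension problem. CĂLINESCU, KARLOFF and RABANI [3] obtained ratio $O(\log n)$, and FAKCHAROENPHOL et al. [6] improved this to $O(\log n/\log\log n)$. For almost matching hardness results see CHEN and ZHU [4]. We claim nothing new for $q=1$.

## 4. APPROXIMATION ALGORITHMS

We begin with a colouring lemma for unweighted graphs. Colourings of this kind were studied by LINIAL and SAKS [15]. The proof is a discrete form of the minimal separating set argument of PAPASOGLU [18].

**LEMMA 1.** *Let $R\ge1$ be an integer. Let $\Gamma$ be a finite graph in which every ball of radius $R$ has fewer than $(R+1)(R+2)/2$ vertices. Then the vertices can be coloured black and white in polynomial time so that every monochromatic component lies in a ball of $\Gamma$ of radius $R$.*

PROOF. Let $B_i(v)$ and $S_i(v)$ be the sets of vertices at distance at most $i$ and exactly $i$ from $v$. Call a vertex set $Z$ *admissible* if every component of $\Gamma-Z$ lies in a ball of $\Gamma$ of radius $R$. The set of all vertices is admissible.

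If $Z$ is admissible and $1\le i\le R$, then so is $Z'=(Z\setminus B_i(v))\cup S_i(v)$. Indeed, a component of $\Gamma-Z'$ either lies in $B_{i-1}(v)$, or avoids $B_i(v)$ and then lies in a component of $\Gamma-Z$. Perform such replacements as long as one of them decreases $|Z|$. At the end,

$$|Z\cap B_i(v)|\le|S_i(v)|\qquad\text{for all } v \text{ and } 1\le i\le R.$$

Colour $Z$ black and the other vertices white. Suppose that the black component of a vertex $v$ is not contained in $B_R(v)$. Then it meets each of $S_0(v),\dots,S_R(v)$, so $|S_i(v)|\ge i+1$ for $0\le i\le R$. Summation gives $|B_R(v)|\ge(R+1)(R+2)/2$, a contradiction. □

Let $(X,\delta)$ be a finite metric space, let $(Y,d)$ be a finite or a geodesic metric space, and fix an integer $t\ge1$. The *size* of a chain $u_0,\dots,u_m$ in $X$ is

$$\max\Big\{\max_i\delta(u_{i-1},u_i),\ \frac1t\sum_i\delta(u_{i-1},u_i)\Big\}.$$

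Let $\tau(u,v)$ be the least size of a chain from $u$ to $v$. Size is subadditive under concatenation, so $\tau$ is a metric. It satisfies $\delta/t\le\tau\le\delta$.

For $y,y'\in Y$, let $d_t(y,y')$ be the least possible length of the longest step in a sequence $y=y_0,y_1,\dots,y_t=y'$, with repetitions allowed. Then $d\le t\,d_t$, with equality if $Y$ is geodesic.

For a nonempty set $A\subseteq X$ and a map $f:A\to Y$, let $L(f)$ be the least $L\ge0$ such that

$$d_t(f(a),f(b))\le L\,\tau(a,b)\qquad\text{for all }a,b\in A.$$

This quantity takes the place of the separation bound.

**LEMMA 2.** *Every extension $F:X\to Y$ of $f$ satisfies $L(f)\le2\operatorname{Lip}(F)$. If $Y$ is geodesic, then $L(f)\le\operatorname{Lip}(f)$.*

PROOF. Take a chain from $a$ to $b$ of size $s=\tau(a,b)$. For $i=0,\dots,t$, let $v_i$ be its last point at distance at most $is$ from $a$, measured along the chain. Then $v_0=a$ and $v_t=b$. Unless $v_i$ is the final point, its distance along the chain exceeds $(i-1)s$. Hence $\delta(v_i,v_{i+1})\le2s$, and the sequence $F(v_0),\dots,F(v_t)$ proves the first assertion. The second follows from $d_t=d/t$ and $\delta/t\le\tau$. □

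In the next proof we map $X\setminus A$ to a one-dimensional complex formed from a cover. Extension through the nerve of a cover is a classical method; see LANG and SCHLICHENMAIER [13]. The metric $\tau$ and the integer weights below make it work even if $Y$ is finite.

**THEOREM 1.** *Let $X,Y,A,t$ be as above, and put $\sigma(u)=\tau(u,A)$. Suppose that*

$$|\{v\in X:\tau(u,v)<\sigma(u)/2\}|\le t^2\qquad\text{for all }u\in X\setminus A.\tag{1}$$

*Then every $f:A\to Y$ has an extension $F:X\to Y$ with $\operatorname{Lip}(F)\le217\,t\,L(f)$. If $Y$ is finite or a network, $F$ can be found in time polynomial in $t$ and the size of the rational data.*

PROOF. Write $L=L(f)$ and $U=X\setminus A$. For distinct $u,v\in U$ define

$$w(u,v)=\left\lfloor\frac{27\,t\,\delta(u,v)}{\max\{\sigma(u),\sigma(v)\}}\right\rfloor .$$

Call the pair a *link* if $w(u,v)\le2t$. Let $D(u,v)$ be the least total weight of a path of links from $u$ to $v$. It is a nonnegative integer or $\infty$, and it may vanish for distinct points. We first show that

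$$D(u,v)\le8t^2\quad\text{implies}\quad\tau(u,v)<\sigma(u)/2.\tag{2}$$

Consider a simple path of links $u=u_0,\dots,u_m$ of total weight at most $8t^2$, and suppose first that $m\le t^2$. Put $\sigma^*=\max_i\sigma(u_i)$. A link of weight $w$ on this path has length less than $(w+1)\sigma^*/(27t)$. So each link is shorter than $\sigma^*/9$, and the total length is less than $t\sigma^*/3$. Therefore $\tau(u,u_i)<\sigma^*/3$ for all $i$. The triangle inequality gives $\sigma^*<\sigma(u)+\sigma^*/3$, and hence $\tau(u,u_i)<\sigma(u)/2$ for all $i$.

If $m>t^2$, the same argument applied to the first $t^2$ links contradicts (1). This proves (2).

*The clusters.* Let $\Gamma$ be the graph on $U$ in which distinct points are adjacent if $D(u,v)\le2t$. By (1) and (2), its balls of radius $4t$ have at most $t^2$ vertices. Apply Lemma 1 with $R=2t-1$, and call the monochromatic components *clusters*.

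In each cluster $C$ choose a point $c$, and choose $a_C\in A$ with $\tau(c,a_C)=\sigma(c)$. If $u$ belongs to $C$ or is adjacent to a point of $C$, then $u$ is within $4t-1$ edges of $c$ in $\Gamma$. By (2),

$$\tau(u,a_C)\le\tau(u,c)+\sigma(c)\le2\tau(u,c)+\sigma(u)\le2\sigma(u).\tag{3}$$

*The extension.* For each white cluster $W$ and black cluster $B$, fix a sequence

$$f(a_W)=y_0(W,B),\ y_1(W,B),\ \dots,\ y_t(W,B)=f(a_B)$$

attaining $d_t(f(a_W),f(a_B))$. For $u$ in a white cluster $W$ put $F(u)=f(a_W)$.

For $u$ in a black cluster $B$, let $h(u)$ be the minimum of $t$ and the $D$-distance from $u$ to the white points. If $h(u)=t$, put $F(u)=f(a_B)$. Otherwise, the white points at $D$-distance less than $t$ from $u$ are pairwise adjacent in $\Gamma$, so they lie in one cluster $W(u)$. In this case put

$$F(u)=y_{h(u)}(W(u),B).$$

By (3), every step of this sequence has length at most $4L\sigma(u)$.

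*Close pairs.* Let $u,v\in U$ be distinct with $w(u,v)<t$. Then $D(u,v)\le w(u,v)<t$, and $u,v$ are adjacent in $\Gamma$. Put $s=4L\max\{\sigma(u),\sigma(v)\}$. We claim that $d(F(u),F(v))\le sD(u,v)$.

- If both points are white, they lie in the same cluster and $F(u)=F(v)$.
- If $u$ is black and $v$ is white, then $v\in W(u)$. The distance is at most $s\,h(u)\le sD(u,v)$.
- If both are black, they lie in the same cluster $B$. If $h(u)=t$, or $h(v)=t$, or $W(u)=W(v)$, the distance is at most $s|h(u)-h(v)|\le sD(u,v)$. Otherwise their nearest white points lie in different clusters, so $h(u)+D(u,v)+h(v)>2t$. Passing through $f(a_B)$ gives distance at most $s(2t-h(u)-h(v))\le sD(u,v)$.

By the definition of $w$ we conclude that $d(F(u),F(v))\le108\,tL\,\delta(u,v)$.

*The other pairs.* For every $u\in X$ there is a point $a(u)\in A$ with

$$\tau(u,a(u))\le2\sigma(u),\qquad d(F(u),f(a(u)))\le2tL\sigma(u).$$

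For $u\in A$ take $a(u)=u$. For $u\in U$ use (3), taking the end that is fewer steps away if $F(u)$ was chosen from a sequence. Since $d(f(a),f(b))\le tL\tau(a,b)$ on $A$, we obtain

$$d(F(u),F(v))\le tL\,\big(4\sigma(u)+4\sigma(v)+\delta(u,v)\big).$$

If $u$ or $v$ belongs to $A$, then $\sigma(u),\sigma(v)\le\delta(u,v)$. If both belong to $U$ and $w(u,v)\ge t$, then $\sigma(u),\sigma(v)\le27\delta(u,v)$. In both cases the right side is at most $217\,tL\,\delta(u,v)$.

Finally, $\tau$ is found by an all-pairs shortest path computation for each possible length of the longest step. The sequences are found by dynamic programming if $Y$ is finite, and by dividing shortest paths evenly if $Y$ is a network. The remaining steps are shortest path computations and Lemma 1. □

Condition (1) holds whenever $|X\setminus A|\le t^2$, because the set in (1) is disjoint from $A$. Lemma 2 now gives the following.

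**COROLLARY.** *A map from a nonempty finite metric space into a geodesic space extends to any $p$ further points with its Lipschitz constant multiplied by at most $217\lceil\sqrt p\,\rceil$. In particular, on every network the optimum of the absolute p-center problem with mutual communication lies between $\lambda$ and $217\lceil\sqrt p\,\rceil\lambda$.*

The grid example of [9] shows that the order $\sqrt p$ is sharp here. It applies to the absolute version too, since moving the objects to nearest vertices changes its value by at most 1.

**THEOREM 2.** *Given $\rho\ge1$, both the absolute and the vertex version of the p-center problem with mutual communication can be approximated with ratio $\rho$ in deterministic time $|I|^{O(1+p/\rho^2)}$. In particular, ratio $\sqrt p$ is attainable in polynomial time.*

PROOF. We use the space $(X,\delta)$ of Section 3. Let $S$ be a set of $k$ objects, and let $A$ consist of $S$ and the clients in $X$. A *placement* of $S$ is a map $f$ from $A$ to the permitted locations which fixes the clients.

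In the vertex version there are $n^k$ placements. In the absolute version, a placement minimizing $\operatorname{Lip}(f)$ can be found in time $|I|^{O(k+1)}$ as follows. Choose an edge for each object of $S$, and let $s_j$ be its coordinate on that edge. Each distance is then a minimum of at most five expressions, each of which is affine or equal to $|s_i-s_j|$. The set of $(s,B)$ with $\operatorname{Lip}(f)\le B$ is thus a finite union of pointed polyhedra, all defined by inequalities from one list of polynomial length. The least $B$ is attained at a vertex of one of them, so it suffices to try all choices of $k+1$ tight inequalities.

If $\rho<434$, we let $S$ consist of all objects and solve the problem exactly. Otherwise put $t=\min\{\lfloor\rho/434\rfloor,\lceil\sqrt p\,\rceil\}$. If $X$ has at most $t^2$ objects, take $S=\emptyset$, so that (1) holds.

If $X$ has more objects, we choose $S$ greedily. For an object $u$, let $b(u)$ be the least number such that the set $N(u)$ of objects within $\tau$-distance $b(u)$ of $u$ has more than $t^2$ elements. Scan the objects in order of nondecreasing $b(u)$. Add $u$ to $S$ if $N(u)$ is disjoint from $N(c)$ for every $c$ already in $S$. Then $|S|\le p/t^2=O(p/\rho^2)$, and every object $u$ satisfies $\tau(u,S)\le2b(u)$. Hence $\sigma(u)/2\le b(u)$, and (1) holds.

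In the absolute version, apply Theorem 1 to a placement minimizing $\operatorname{Lip}(f)$. By Lemma 2 the result has value at most $217t$ times the optimum.

In the vertex version, apply Theorem 1 with $Y=V$ to every placement and keep the best result. For the placement taken from an optimal solution, Lemma 2 shows that $L(f)$ is at most twice the optimum. The ratio is therefore at most $434t\le\rho$. □

For finite $q$ we round the metric relaxation at random, as in [3] and in LEE and NAOR [14]. We use the exponential shifts of MILLER et al. [17], to whom estimate (4) below is due. An object near the border of two clusters is placed on a path between two clients. Large stretch then occurs only where three clusters meet. The resulting exponent 2 has an analogue in the extension of Sobolev maps by HARDT and LIN [10].

**THEOREM 3.** *Let $q\ge1$ be a fixed rational number. For $p\ge2$, the absolute $\ell_q$-problem has a randomized polynomial-time algorithm with ratio*

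$$O(\log p)\ \text{ if } q<2,\qquad O(\log^{3/2}p)\ \text{ if } q=2,\qquad O(p^{1/2-1/q}\log p)\ \text{ if } q>2.$$

PROOF. Consider all pseudometrics $\bar d$ on the clients and objects which agree with $d$ on $V$. Minimize the $\ell_q$-norm of the numbers $\alpha(v,j)\bar d(v,j)$ and $\beta(j,k)\bar d(j,k)$. This relaxation is a convex program with linear constraints, and its value lies between $\lambda$ and $(np+p^2)\lambda$. The ellipsoid method [8] therefore gives in polynomial time a feasible $\bar d$ whose value $K^*$ is at most twice the optimum of the $\ell_q$-problem.

For a client or object $u$ put $r(u)=\bar d(u,V)$, and let $a_u$ be a nearest client. If $r(u)=0$, put $F(u)=a_u$. Let $U$ be the set of the remaining objects.

*The random scores.* Let $M=\lceil2+2\ln(4p)\rceil$, and let $\xi_c$ $(c\in U)$ be independent exponential variables with mean 1. For $u,c\in U$ define

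$$\psi_c(u)=\max\{-1,\ \xi_c-M\bar d(u,c)/r(c)\}.$$

Add two dummy indices with constant score $-1$. Let $\psi^{(1)}(u)$ and $\psi^{(3)}(u)$ be the largest and third largest scores at $u$, and put

$$g(u)=\min\{1,\ \psi^{(1)}(u)-\psi^{(3)}(u)\}.$$

We claim that

$$\Pr[g(u)<z]\le z^2\qquad(0<z\le1).\tag{4}$$

Since $\psi^{(1)}(u)\ge\psi_u(u)\ge0$, the event implies that the three largest untruncated scores lie within $z$ of each other. Condition on the unordered pair $\{c,c'\}$ giving the two largest, and on all the other variables. Then $\xi_c$ and $\xi_{c'}$ are independent exponential variables, each conditioned to exceed a fixed number. By memorylessness, each of the two scores exceeds the third by less than $z$ with probability at most $z$. This proves (4).

Let $\mathcal E$ be the event that all $\xi_c\le\ln(4p)$ and all $g(u)\ge1/(2\sqrt p)$. By the union bound, $\Pr[\mathcal E]\ge1/2$. Assume that $\mathcal E$ holds. Call $c$ *active* at $u$ if $\psi_c(u)>-1$. In that case $\bar d(u,c)<r(c)/2$, whence

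$$\tfrac23r(u)<r(c)<2r(u),\qquad \bar d(u,a_c)<3r(u).\tag{5}$$

*The locations.* Put $\mu_c(u)=\max\{0,\psi_c(u)-\psi^{(3)}(u)\}$. At most two of these numbers are positive, their indices are active at $u$, and $\|\mu(u)\|_1\ge g(u)$. Let $\nu(u)=\mu(u)/\|\mu(u)\|_1$.

For every pair $\{c,c'\}$ fix a shortest path between $a_c$ and $a_{c'}$. If $\nu(u)$ has support $\{c,c'\}$, let $F(u)$ be the point of that path at distance $\nu_{c'}(u)\,d(a_c,a_{c'})$ from $a_c$. If the support is $\{c\}$, let $F(u)=a_c$.

*The stretch.* Consider clients or objects $u,v$ with $r(u)\ge r(v)$. By (5) there is a client $a$ with $\bar d(u,a)\le3r(u)$ and $d(F(u),a)\le3r(u)$, and similarly for $v$. Hence, if $\bar d(u,v)\ge r(u)/2$,

$$d(F(u),F(v))\le6r(u)+6r(v)+\bar d(u,v)\le25\,\bar d(u,v).\tag{6}$$

Now let $\bar d(u,v)<r(u)/2$. Then $r(v)>r(u)/2$, so both points belong to $U$. By (5), every $c$ active at $u$ or $v$ has $r(c)>r(u)/3$. Thus every score, and also the third largest score, changes by at most $\eta=3M\bar d(u,v)/r(u)$ between $u$ and $v$. At most four coordinates of $\mu$ are involved, so $\|\mu(u)-\mu(v)\|_1\le8\eta$ and

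$$\|\nu(u)-\nu(v)\|_1\le16\eta/g(u).$$

The clients $a_c$ belonging to the two supports are within $\Delta=7r(u)$ of each other. We check that $d(F(u),F(v))\le\Delta\|\nu(u)-\nu(v)\|_1$.

- If the supports have at most two elements together, both points lie on one fixed path, and the bound follows.
- If the supports are $\{c,c'\}$ and $\{c,c''\}$ with $c'\ne c''$, the route through $a_c$ has length at most $\Delta(\nu_{c'}(u)+\nu_{c''}(v))$.
- If the supports are disjoint, the distance is at most $2\Delta$ and the norm equals 2.

Consequently,

$$d(F(u),F(v))\le336\,M\,\bar d(u,v)/g(u).\tag{7}$$

*The value.* By (4), the expectation of $g(u)^{-q}$ restricted to $\mathcal E$ is at most

$$Q=1+q\int_1^{2\sqrt p}z^{q-3}\,dz.$$

By (6) and (7), the expectation of $K_q(F)^q$ restricted to $\mathcal E$ is at most $Q(336MK^*)^q$. Markov's inequality shows that, with probability at least $1/4$, the event $\mathcal E$ holds and

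$$K_q(F)\le336\,M\,(4Q)^{1/q}K^*.$$

Finally, $Q$ is $O(1)$ for $q<2$, $O(\log p)$ for $q=2$, and $O(p^{q/2-1})$ for $q>2$.

Finite precision suffices. Rounding the $\xi_c$ down to multiples of $1/(8p)$ changes each $g(u)$ by at most a quarter of its value on $\mathcal E$, which affects only the constant in (7). □

## 5. COMPLEXITY OF APPROXIMATION

All our lower bounds come from one reduction, which starts from the following problem.

**PARTITIONED SUBGRAPH**

INSTANCE: A graph $H$ on $\{1,\dots,k\}$ with $m$ edges and no isolated vertices, and a graph $G'=(V',E')$ with a partition $V_1,\dots,V_k$ of $V'$.

QUESTION: Are there vertices $a_i\in V_i$ such that $a_ia_j\in E'$ for every edge $ij$ of $H$?

This problem is NP-complete, and W[1]-hard with parameter $m$ [5]. MARX [16] proved that under ETH it cannot be solved in time $\varphi(H)|V'|^{o(m/\log m)}$ for any function $\varphi$.

We use grids as obstructions, as in [9], and glue them together to express equations in a group. BRADY, GUTH and MANIN [2] earlier glued complexes to encode lattice problems in Lipschitz constants.

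Throughout this section $2<q\le\infty$ and $\gamma=\frac12-\frac1q$. All statements hold for both the absolute and the vertex version, even with unit lengths and weights in $\{0,1\}$.

**LEMMA 3.** *Let an instance of PARTITIONED SUBGRAPH and an integer $p\ge300m$ be given. In time polynomial in $p$ and the size of the instance, one can construct an $\ell_q$-problem with $p$ objects such that the answer can be read off from any solution within a factor $p^\gamma/(10\sqrt m)$ of the optimum.*

PROOF. Put $t=\lfloor\sqrt{p/(3m)}\rfloor$. Then $t\ge10$ and $3mt^2\le p\le4mt^2$.

*The complexes.* Consider a group presentation whose relations have the form $ab=ce$, where $a,b,c,e$ are generators. Take a point $o$, and attach to it a loop parametrized by $[0,t]$ for every generator. For every relation $ab=ce$ take a square $[0,t]^2$. Identify its boundary points $(y,0)$, $(t,y)$, $(0,y)$, $(y,t)$ with the points of parameter $y$ on the loops $a,b,c,e$, respectively. The fundamental group of the resulting complex is the group presented [11, Section 1.2]. Subdivide all loops into unit edges and all squares into unit squares.

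Let $\mathcal K$ be the complex with generators $V'\cup\{s_i,\bar s_i:1\le i\le k\}$ and relations

$$as_i=\bar s_ia\qquad(a\in V_i),$$

$$ab=ba\qquad(a\in V_i,\ b\in V_j,\ ab\in E',\ ij\in E(H),\ i<j).$$

Let $\mathcal L$ be the complex with generators $z_i,s_i,\bar s_i$ $(1\le i\le k)$ and relations

$$z_is_i=\bar s_iz_i\quad(1\le i\le k),\qquad z_iz_j=z_jz_i\quad(ij\in E(H),\ i<j).\tag{8}$$

The network $G$ consists of the vertices and unit edges of $\mathcal K$. The vertices of $\mathcal L$ on the loops $s_i,\bar s_i$ are identified with the corresponding clients of $G$. The other vertices of $\mathcal L$ are the objects. Each unit edge of $\mathcal L$ incident with an object gives a weight 1, and all other weights are zero.

There are $k+m\le3m$ relations in (8). Hence there are at most $3mt^2$ objects and at most $6mt^2$ nonzero weights. We add objects with zero weights to bring their number to $p$.

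*If the answer is yes,* substitute $a_i$ for $z_i$. This maps each square of $\mathcal L$ onto a square of $\mathcal K$, and each unit edge onto a unit edge. We obtain a vertex solution of value at most $(6mt^2)^{1/q}$. A solution within the stated factor therefore has value at most

$$\frac{p^\gamma(6mt^2)^{1/q}}{10\sqrt m}\le\frac{(6mt^2)^{1/2}}{10\sqrt m}<\frac t4 .$$

In particular, all its weighted distances are less than $t/4$. It remains to show that the existence of a solution with this property forces the answer to be yes.

*Short curves.* We claim that a closed curve in $G$ of length less than $t$ is contractible in $\mathcal K$. After removing backtracking, we may assume that it is a closed walk with fewer than $t$ edges. Say that a unit edge has *level* $l$ if its varying coordinate runs from $l$ to $l+1$. This is well defined, since the identifications preserve parameters. The walk misses some level $l\in\{0,\dots,t-1\}$.

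Let $\theta:[0,t]\to[0,t]$ be 0 on $[0,l]$, equal to $t$ on $[l+1,t]$, and affine in between. Move every coordinate $y$ linearly to $\theta(y)$. This respects the identifications and so defines a homotopy of $\mathcal K$. It ends by sending every edge of level other than $l$ to $o$, which proves the claim.

*Solving the equations.* Suppose that all weighted distances are less than $t/4$. Map the loops $s_i,\bar s_i$ identically. Map every other unit edge of $\mathcal L$ to a shortest path between the locations of its ends. The boundary of each unit square becomes a closed curve of length less than $t$. By the claim, the map extends continuously to all of $\mathcal L$. Hence the equations (8) have a solution $z_i=\zeta_i$ in the fundamental group of $\mathcal K$.

For $b\in V'$ let $e_b(\zeta)$ be the sum of the exponents of $b$ in a word for $\zeta$. This is well defined, because $b$ occurs equally often on both sides of each relation. We use homomorphisms to the Heisenberg group, which is $\mathbb Z^3$ with the product

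$$(x,y,z)(x',y',z')=(x+x',\ y+y',\ z+z'+xy').$$

Fix $i$, and choose integers $n_b$ $(b\in V')$ with $n_b=1$ on $V_i$ and arbitrary values elsewhere. Send

$$b\mapsto(n_b,0,0),\qquad s_i\mapsto(0,1,0),\qquad \bar s_i\mapsto(0,1,1),$$

and send the other generators to the identity. All relations of $\mathcal K$ are respected. If $\zeta_i$ has image $(x,y,z)$, then $x=\sum_bn_be_b(\zeta_i)$. Comparing third coordinates in $\zeta_is_i=\bar s_i\zeta_i$ gives $z+x=z+1$. Since this holds for every choice of the $n_b$,

$$\sum_{b\in V_i}e_b(\zeta_i)=1,\qquad e_b(\zeta_i)=0\quad(b\notin V_i).\tag{9}$$

For each $i$ choose $a_i\in V_i$ with $e_{a_i}(\zeta_i)\ne0$. Suppose that $ij\in E(H)$ but $a_ia_j\notin E'$. Send $a_i$ to $(1,0,0)$, $a_j$ to $(0,1,0)$, and all other generators to the identity. This respects the relations, since none contains both $a_i$ and $a_j$. By (9), the images of $\zeta_i$ and $\zeta_j$ have the forms $(x,0,z)$ and $(0,y,z')$ with $xy\ne0$. These elements do not commute, contrary to (8). Hence $a_1,\dots,a_k$ show that the answer is yes. □

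**THEOREM 4.** *Let $2<q\le\infty$ and $\gamma=\frac12-\frac1q$.*

- (a) *For every $0<\varepsilon\le\gamma$, it is NP-hard to approximate the $\ell_q$-problem with ratio $p^{\gamma-\varepsilon}$.*
- (b) *Let $\varphi$ and $\omega$ be computable positive integer functions, with $\omega$ unbounded. Unless FPT = W[1], no algorithm for the $\ell_q$-problem has ratio $p^\gamma/\omega(p)$ and running time $\varphi(p)|I|^{O(1)}$.*

PROOF. For (a), apply Lemma 3 with $p=(300m)^{\lceil1/\varepsilon\rceil}$. The reduction is polynomial, and $p^\varepsilon\ge10\sqrt m$.

For (b), take the least $p\ge300m$ with $\omega(p)\ge10\sqrt m$. It is a computable function of $m$. By Lemma 3, the supposed algorithm would solve PARTITIONED SUBGRAPH in time $\varphi'(m)|V'|^{O(1)}$ for a computable $\varphi'$. □

The last theorem shows that the amount of enumeration in Theorem 2 is nearly optimal over the whole range of ratios. The function $\kappa$ plays the role of $p/\rho^2$.

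**THEOREM 5.** *Let $\kappa$ be a computable unbounded integer function with $\kappa(1)=1$ and $\kappa(p)\le\kappa(p+1)\le\kappa(p)+1$. Under ETH, no algorithm for the p-center problem with mutual communication has ratio $\sqrt{p/\kappa(p)}$ and running time*

$$\varphi(p)\,|I|^{o(\kappa(p)/\log\kappa(p))}$$

*for any function $\varphi$.*

PROOF. Given an instance of PARTITIONED SUBGRAPH, take the least $p$ with $\kappa(p)=300m$. Then $p\ge300m$ and $\sqrt{p/\kappa(p)}\le\sqrt p/(10\sqrt m)$. Apply Lemma 3 with $q=\infty$. Since $p$ depends only on $m$, the supposed algorithm would decide the instance in time $\varphi'(m)|V'|^{o(m/\log m)}$. This contradicts the theorem of Marx. □

We note what remains open for finite $q$. For $q>2$, a factor $\log p$ separates Theorem 3 from Theorem 4(b). For $1<q\le2$ we have proved no lower bound. For $q>1$ the algorithm of Theorem 3 needs points along the edges, and we have not determined the approximability of the vertex version.
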